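\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\R}{{\mathbb R}}

\begin{document}

\title[Duality for Weak Optimal Entropy Transport]{A Short Proof of Duality for Weak Optimal Entropy Transport Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the Kantorovich duality of Chung and Trinh \cite{CT} for weak optimal entropy transport problems on Polish spaces. One separation of a point from an open convex set, carried out over a compactification, produces a plan whose cost is the dual value. The proof needs no tightness estimate, no semi-continuity theorem for the primal problem, and no earlier transport duality. The existence of minimizers is a by-product.
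\end{abstract}

\maketitle

\section{Introduction}

Kantorovich duality expresses the least cost of coupling two probability measures as a supremum over pairs of potentials; see \cite[Chapter 1]{V03}. Two extensions of it concern us here.

The first is due to Liero, Mielke and Savar\'e \cite{LMS18}, who replaced the marginal constraints by penalties. Write $\cM(X)$ for the finite nonnegative Borel measures on a Polish space $X$, and $\cP(X)$ for the probability measures with the weak topology. An \emph{admissible entropy function} is a convex, lower semi-continuous $F:[0,\infty)\to[0,\infty]$ that is finite at some $s>0$. It is \emph{superlinear} if $F'_\infty:=\lim_{s\to\infty}F(s)/s$ is infinite. For $\gamma,\mu\in\cM(X)$ with Lebesgue decomposition $\gamma=f\mu+\gamma^\perp$, the penalty is
\[
\cF(\gamma\vert\mu):=\int_XF(f)\,d\mu+F'_\infty\,\gamma^\perp(X).
\]
Throughout, $0\cdot\infty=0$. The dual problems involve the functions
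\[
F^\circ(a):=\inf_{s\geq0}\big(as+F(s)\big),\qquad R^*(b):=\sup_{r\geq0}\big(rb-R(r)\big),
\]
where $R(r):=rF(1/r)$ for $r>0$ and $R(0):=F'_\infty$. We allow $a=+\infty$, for which the definition gives $F^\circ(+\infty)=F(0)$.

The second extension is due to Gozlan, Roberto, Samson and Tetali \cite{GRST}. In their weak transport problem, spreading a unit mass at $x\in X_1$ according to $p\in\cP(X_2)$ has a cost $C(x,p)$ that need not be linear in $p$. They proved duality under some regularity conditions on $C$. Lower semi-continuous costs were treated by Alibert, Bouchitt\'e and Champion \cite{ABC} on compact spaces, and by Backhoff-Veraguas, Beiglb\"ock and Pammer \cite{BBP} on Polish spaces.

Chung and Trinh \cite{CT} combined the two settings. Let $\boldsymbol\gamma\in\cM(X_1\times X_2)$ have marginals $\gamma_1,\gamma_2$ and disintegration $(\gamma_x)_{x\in X_1}$ over $\gamma_1$. For $\mu_i\in\cM(X_i)$ and entropy functions $F_i$, put
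\[
\cE_C(\boldsymbol\gamma\vert\mu_1,\mu_2):=\sum_{i=1}^2\cF_i(\gamma_i\vert\mu_i)+\int_{X_1}C(x,\gamma_x)\,d\gamma_1(x).
\]
Their \emph{weak optimal entropy transport problem} is
\begin{equation}\label{P-primal}
\cE_C(\mu_1,\mu_2):=\inf_{\boldsymbol\gamma\in\cM(X_1\times X_2)}\cE_C(\boldsymbol\gamma\vert\mu_1,\mu_2).
\end{equation}
To state its duals, write $p(\varphi):=\int\varphi\,dp$ and $(\varphi_1\oplus\varphi_2)(x,p):=\varphi_1(x)+p(\varphi_2)$. Let $C_b(X)$ be the space of bounded continuous real functions on $X$, with the supremum norm. Set
\begin{align*}
\Lambda&:=\big\{(\varphi_1,\varphi_2)\in C_b(X_1)\times C_b(X_2):\varphi_1\oplus\varphi_2\leq C\big\},\\
\Lambda_R&:=\big\{(\psi_1,\psi_2)\in C_b(X_1)\times C_b(X_2):\sup\psi_i<F_i(0)\text{ for }i=1,2,\\
&\hspace{6.3cm}R_1^*(\psi_1)\oplus R_2^*(\psi_2)\leq C\big\},
\end{align*}
and $R_C\varphi(x):=\inf_{p\in\cP(X_2)}\{C(x,p)+p(\varphi)\}$ for $\varphi\in C_b(X_2)$. The purpose of this paper is to give a short proof of the main theorem of \cite{CT}.

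\begin{theorem}[{\cite[Theorem 1]{CT}}]\label{T-main}
Let $X_1,X_2$ be Polish spaces and let $F_1,F_2$ be superlinear admissible entropy functions. Suppose that $C:X_1\times\cP(X_2)\to(-\infty,+\infty]$ is lower semi-continuous, bounded from below, and convex in its second variable. Then, for all $\mu_1\in\cM(X_1)$ and $\mu_2\in\cM(X_2)$,
\begin{align}
\cE_C(\mu_1,\mu_2)&=\sup_{(\varphi_1,\varphi_2)\in\Lambda}\sum_{i=1}^2\int_{X_i}F_i^\circ(\varphi_i)\,d\mu_i\label{D1}\\
&=\sup_{(\psi_1,\psi_2)\in\Lambda_R}\sum_{i=1}^2\int_{X_i}\psi_i\,d\mu_i\label{D2}\\
&=\sup_{\varphi\in C_b(X_2)}\bigg\{\int_{X_1}F_1^\circ(R_C\varphi)\,d\mu_1+\int_{X_2}F_2^\circ(-\varphi)\,d\mu_2\bigg\}.\label{D3}
\end{align}
\end{theorem}

The common value may be $+\infty$. Our proof also shows that the infimum in \eqref{P-primal} is attained, which is a separate theorem in \cite{CT}.

\begin{remark}
The proof in \cite{CT} studies $\cE_C(\mu_1,\mu_2)$ as a function of the marginals. It first obtains minimizers, and then the lower semi-continuity of this function. Both steps use Prokhorov's theorem, the tightness of entropy sublevels \cite[Proposition 2.10]{LMS18}, and the lower semi-continuity of $\boldsymbol\gamma\mapsto\int C(x,\gamma_x)\,d\gamma_1$ \cite[Proposition 2.8]{BBP}. It then applies biconjugation and identifies the dual constraints through a measurable choice of subgradients of $R_2^*$. For fixed marginals, the proofs of \cite[Theorem 3.1]{BBP} and of its later extension \cite[Theorem 2.5]{BPRS} also pass through the lower semi-continuity of the value, and they use a measurable selection theorem. None of these steps occurs below.
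\end{remark}

Our strategy is to keep $\mu_1,\mu_2$ fixed and to build a plan from the dual problem. We embed $X_i$ in a compact metric space $K_i$. If the supremum in \eqref{D1} is finite, the Hahn--Banach and Riesz theorems give a measure $P$ on $K_1\times\cP(K_2)$ that satisfies one inequality, namely \eqref{F-key} below. This inequality bounds the entropies of the two measures that $P$ induces on $K_1$ and $K_2$. By superlinearity these measures are absolutely continuous with respect to $\mu_1$ and $\mu_2$, so $P$ gives no mass to the added points. Averaging $P$ over its second variable then yields an optimal plan.

The ingredients have earlier sources. Measures on $X_1\times\cP(X_2)$ were used for weak transport in \cite{BBP}. Obtaining a coupling from the Hahn--Banach theorem is classical; see Strassen \cite{S}, Villani \cite[Theorem 1.3]{V03} and Edwards \cite{E}. Passing to a metric compactification is a standard device of measure theory \cite[Chapter II]{Par}. Lemmas \ref{L-entropy} and \ref{L-Jensen} are known, and we prove them in full. Our contribution is the proof of Lemma \ref{L-main}, where these ideas are combined to handle the penalties, the nonlinear cost and the lack of compactness at once.

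Section 2 contains the background and the two known lemmas. Theorem \ref{T-main} is proved in Section 3. Section 4 gives two special cases, and an example in which duality fails without superlinearity.

\section{Preliminaries}

Besides basic measure theory, including the Riesz representation and disintegration theorems, we use the following textbook facts. See \cite{K} for (a) and (b), and \cite[Chapter I]{ET} for (c) and (d).
\begin{enumerate}
\item[(a)] A Polish space $X$ is homeomorphic to a Borel subset of a compact metric space $K$. The space $\cP(K)$ is compact and metrizable. The space $\cP(X)$ is Polish, and the portmanteau theorem identifies it topologically with $\{p\in\cP(K):p(X)=1\}$. The Borel $\sigma$-algebras of $\cP(X)$ and $\cP(K)$ are generated by the maps $p\mapsto p(A)$, $A$ Borel.
\item[(b)] Projections of Borel subsets of a product of Polish spaces are universally measurable.
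\item[(c)] If a nonempty open convex subset of a normed space does not contain $0$, then some continuous linear functional is strictly positive on it.
\item[(d)] A convex, lower semi-continuous function from a closed convex subset of a locally convex space to $(-\infty,+\infty]$ is the supremum of its continuous affine minorants.
\end{enumerate}
Fact (b) serves only to give a meaning to integrals involving $R_C\varphi$, as in \eqref{D3}. This function is bounded from below, and each set $\{R_C\varphi<a\}$ is the projection of a Borel set.

Let $F$ be a superlinear admissible entropy function. Then $F^\circ$ is nondecreasing. On $\R$ it is finite and concave, hence continuous. Therefore (d) gives
\begin{equation}\label{F-biconjugate}
F(s)=\sup_{a\in\Q}\big(F^\circ(a)-as\big)\qquad(s\geq0).
\end{equation}
Since $R(0)=+\infty$, we have $R^*(b)=\sup_{s>0}(b-F(s))/s>-\infty$. Hence, as in \cite[(2.31)]{LMS18},
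\begin{equation}\label{F-inverse}
R^*(b)\leq a\iff b\leq F^\circ(a)\qquad(a\in\R,\ b<F(0)).
\end{equation}
By \eqref{F-biconjugate}, $\sup_\R F^\circ=F(0)$. So \eqref{F-inverse} shows that the convex function $R^*$ is finite, hence continuous, on $(-\infty,F(0))$.

The first lemma is one half of the variational formula for $\cF$ \cite[Theorem 2.7]{LMS18}.

\begin{lemma}\label{L-entropy}
Let $F$ be as above, let $K$ be a compact metric space, and let $\gamma,\mu\in\cM(K)$. Then
\[
\cF(\gamma\vert\mu)\leq\sup_{\varphi\in C_b(K)}\bigg\{\int_KF^\circ(\varphi)\,d\mu-\int_K\varphi\,d\gamma\bigg\}.
\]
\end{lemma}

\begin{proof}
A Borel function with values in a compact interval is the $(\mu+\gamma)$-a.e.\ limit of continuous functions with values in that interval. By dominated convergence, the supremum is unchanged if we admit all bounded Borel $\varphi$.

Write $\gamma=f\mu+\gamma^\perp$, with $\gamma^\perp$ concentrated on a $\mu$-null Borel set $N$, and enumerate $\Q$ as $a_1,a_2,\dots$. On $N$, put $\varphi_n:=\min_{k\leq n}a_k$. For $x\notin N$, let $\varphi_n(x)$ be the first of $a_1,\dots,a_n$ that maximizes $F^\circ(a_k)-a_kf(x)$. For this simple Borel function, the expression in braces equals
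\[
\int_K\max_{k\leq n}\big(F^\circ(a_k)-a_kf\big)\,d\mu+\max_{k\leq n}(-a_k)\,\gamma^\perp(K).
\]
This tends to $\cF(\gamma\vert\mu)$ by \eqref{F-biconjugate} and monotone convergence.
\end{proof}

For any Polish spaces $X_1,X_2$, a measure $P\in\cM(X_1\times\cP(X_2))$ induces measures $P_i\in\cM(X_i)$ by
\[
P_1(A):=P\big(A\times\cP(X_2)\big),\qquad P_2(B):=\int p(B)\,dP(x,p).
\]
Thus $\int\varphi_1\oplus\varphi_2\,dP=\int\varphi_1\,dP_1+\int\varphi_2\,dP_2$. The second lemma is the averaging argument of \cite[Lemma 2.1]{BBP}. It is the only place where the convexity of $C$ is used.

\begin{lemma}\label{L-Jensen}
Let $C$ be as in Theorem \ref{T-main}. For every $P\in\cM(X_1\times\cP(X_2))$ there is $\boldsymbol\gamma\in\cM(X_1\times X_2)$ with marginals $P_1,P_2$ such that
\[
\int_{X_1}C(x,\gamma_x)\,d\gamma_1(x)\leq\int C\,dP.
\]
\end{lemma}

\begin{proof}
Disintegrate $P(dx,dp)=P_1(dx)P^x(dp)$ and put $\gamma_x(B):=\int p(B)\,dP^x(p)$. Then $\boldsymbol\gamma(dx,dy):=P_1(dx)\gamma_x(dy)$ has marginals $P_1,P_2$.

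Fix $x$ and apply (d) in the space of finite signed measures on $X_2$, with the topology induced by $C_b(X_2)$. It shows that $C(x,\cdot)$ is a supremum of functions $p\mapsto p(h)$ with $h\in C_b(X_2)$, since additive constants can be absorbed into $h$. Each of these $h$ satisfies
\[
\gamma_x(h)=\int p(h)\,dP^x(p)\leq\int C(x,p)\,dP^x(p).
\]
Take the supremum over $h$ and integrate with respect to $P_1$.
\end{proof}

\section{Duality for weak optimal entropy transport problems}

We work under the hypotheses of Theorem \ref{T-main}. Denote the suprema in \eqref{D1}, \eqref{D2} and \eqref{D3} by $\cD$, $\cD_R$ and $\cD_C$. As $C$ is bounded from below, $\Lambda$ contains a pair of constants, so $\cD>-\infty$. We begin with the comparisons that follow from pointwise inequalities.

\begin{lemma}\label{L-easy}
We have $\cD_R=\cD\leq\cD_C\leq\cE_C(\mu_1,\mu_2)$.
\end{lemma}

\begin{proof}
If $(\psi_1,\psi_2)\in\Lambda_R$, the functions $\varphi_i:=R_i^*(\psi_i)$ are bounded and continuous. They form a pair in $\Lambda$, and $\psi_i\leq F_i^\circ(\varphi_i)$ by \eqref{F-inverse}. Conversely, let $(\varphi_1,\varphi_2)\in\Lambda$ and $\varepsilon>0$. Then $\psi_i:=F_i^\circ(\varphi_i)-\varepsilon\in C_b(X_i)$ satisfies $\sup\psi_i<F_i(0)$, and $R_i^*(\psi_i)\leq\varphi_i$ by \eqref{F-inverse}. So $(\psi_1,\psi_2)\in\Lambda_R$. This proves $\cD_R=\cD$.

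If $(\varphi_1,\varphi_2)\in\Lambda$, then $\varphi_1\leq R_C(-\varphi_2)$. Since $F_1^\circ$ is nondecreasing, $\cD\leq\cD_C$.

Finally, let $\varphi\in C_b(X_2)$ and suppose that $\cE_C(\boldsymbol\gamma\vert\mu_1,\mu_2)<\infty$. By superlinearity, $\gamma_i=f_i\mu_i$ for some densities $f_i$. Taking $s=f_i$ in the definition of $F_i^\circ$, and then $p=\gamma_x$ in that of $R_C\varphi(x)$, we get
\begin{align*}
\int F_1^\circ(R_C\varphi)\,d\mu_1&+\int F_2^\circ(-\varphi)\,d\mu_2\\
&\leq\sum_{i=1}^2\cF_i(\gamma_i\vert\mu_i)+\int\big(R_C\varphi(x)-\gamma_x(\varphi)\big)\,d\gamma_1(x)\\
&\leq\cE_C(\boldsymbol\gamma\vert\mu_1,\mu_2).
\end{align*}
Hence $\cD_C\leq\cE_C(\mu_1,\mu_2)$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{L-main}
If $\cD<\infty$, there is $P\in\cM(X_1\times\cP(X_2))$ such that
\[
\sum_{i=1}^2\cF_i(P_i\vert\mu_i)+\int C\,dP\leq\cD.
\]
\end{lemma}

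\begin{proof}
Embed $X_i$ in a compact metric space $K_i$ as in (a), and regard $\mu_i$ as a measure on $K_i$. Then $Z:=X_1\times\cP(X_2)$ is a Borel subspace of the compact metrizable space $W:=K_1\times\cP(K_2)$. Put
\[
G:=\{g\in C_b(W):g\leq C\text{ on }Z\},\qquad J(\varphi_1,\varphi_2):=\sum_{i=1}^2\int F_i^\circ(\varphi_i)\,d\mu_i.
\]

\emph{Step 1: separation.} Let $U$ be the set of all $(u,t)\in C_b(W)\times\R$ such that
\[
u>\varphi_1\oplus\varphi_2-g\ \text{ on }W\qquad\text{and}\qquad t<J(\varphi_1,\varphi_2)-\cD
\]
for some $\varphi_i\in C_b(K_i)$ and $g\in G$. This set is open because $W$ is compact. It is convex because $G$ is convex and $J$ is concave. It does not contain $(0,0)$: if $\varphi_1\oplus\varphi_2<g$, then the restrictions of the $\varphi_i$ to $X_i$ form a pair in $\Lambda$, so $J(\varphi_1,\varphi_2)\leq\cD$. Choosing constants with $\varphi_1+\varphi_2<g\leq\inf C$, we see that $(0,t_0)\in U$ for some $t_0<0$.

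By (c), there are $L\in C_b(W)^*$ and $\lambda\in\R$ with $L(u)>\lambda t$ for all $(u,t)\in U$. The point $(0,t_0)$ forces $\lambda>0$, so we may take $\lambda=1$. If $v\in C_b(W)$ is nonnegative, then $(nv,t_0)\in U$ for all $n\in\N$, whence $L(v)\geq0$. By the Riesz theorem, $L$ is integration against some $P\in\cM(W)$. Letting $(u,t)\in U$ tend to $(\varphi_1\oplus\varphi_2-g,\,J(\varphi_1,\varphi_2)-\cD)$, we obtain
\[
\sum_{i=1}^2\bigg(\int_{K_i}F_i^\circ(\varphi_i)\,d\mu_i-\int_{K_i}\varphi_i\,dP_i\bigg)+\int_Wg\,dP\leq\cD
\]
for all $\varphi_i\in C_b(K_i)$ and $g\in G$. Here $\varphi_1$, $\varphi_2$ and $g$ vary independently, so Lemma \ref{L-entropy} gives
\begin{equation}\label{F-key}
\sum_{i=1}^2\cF_i(P_i\vert\mu_i)+\int_Wg\,dP\leq\cD\qquad\text{for every }g\in G.
\end{equation}

\emph{Step 2: $P$ is concentrated on $Z$.} By \eqref{F-key}, both entropies are finite. Since $F_i$ is superlinear, $P_i\ll\mu_i$, and so $P_i(K_i\setminus X_i)=0$. For $i=1$ this says that $x\in X_1$ for $P$-a.e.\ $(x,p)$. For $i=2$ it says that $p(X_2)=1$ for $P$-a.e.\ $(x,p)$. Thus we may regard $P$ as a measure on $Z$, and doing so does not change the entropies.

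\emph{Step 3: from $g$ to $C$.} Fix a compatible metric $d$ on $W$ and put
\[
g_n(w):=\min\Big\{n,\ \inf_{z\in Z}\big(C(z)+n\,d(w,z)\big)\Big\}\qquad(w\in W).
\]
Since $C$ is bounded from below and lower semi-continuous on $Z$, these are Lipschitz functions in $G$ that increase to $C$ on $Z$. Insert them in \eqref{F-key} and apply monotone convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-main}]
By Lemma \ref{L-easy}, it remains to show that $\cE_C(\mu_1,\mu_2)\leq\cD$, and we may assume $\cD<\infty$. Take $P$ from Lemma \ref{L-main}. Lemma \ref{L-Jensen} turns it into a plan $\boldsymbol\gamma$ with $\cE_C(\boldsymbol\gamma\vert\mu_1,\mu_2)\leq\cD$. This proves the theorem, and shows that $\boldsymbol\gamma$ is a minimizer.
\end{proof}

\begin{remark}\label{R-compact}
When $F_i$ is admissible but not necessarily superlinear, the definition of $\Lambda$ in \cite{CT} requires $\varphi_i$ to take values in $I_i:=(-(F_i)'_\infty,+\infty)$. The second duality result of that paper, \cite[Theorem 2]{CT}, states that \eqref{D1} still holds if $X_1,X_2$ are compact, $(F_1)'_\infty+(F_2)'_\infty+\inf C>0$, and $\cE_C(\mu_1,\mu_2)<\infty$. Our argument proves this too, without the last assumption.

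Indeed, restrict all potentials $\varphi_i$ to take values in $I_i$. On $I_i$ the function $F_i^\circ$ is finite and continuous, and \eqref{F-biconjugate} and the proof of Lemma \ref{L-entropy} hold with $\Q\cap I_i$ in place of $\Q$. In Lemma \ref{L-main}, take $K_i=X_i$. The hypothesis on $\inf C$ supplies the constants needed for $\cD>-\infty$ and for Step 1, and Step 2 is unnecessary. Hence $\cE_C(\mu_1,\mu_2)\leq\cD$. For the converse, integrate $F_i^\circ(\varphi_i)\leq F_i(f_i)+\varphi_if_i$ against $\mu_i$ and $0\leq(F_i)'_\infty+\varphi_i$ against $\gamma_i^\perp$, add the results, and use $\varphi_1\oplus\varphi_2\leq C$.
\end{remark}

\section{Examples}

The first two examples are the special cases pointed out in \cite{CT}. Neither was used above, so our argument proves them as well.

\begin{example}[Optimal entropy transport]\label{E-linear}
Let $C(x,p)=\int c(x,y)\,dp(y)$, where $c:X_1\times X_2\to(-\infty,+\infty]$ is lower semi-continuous and bounded from below. Then $C$ is lower semi-continuous, because $(x,p)\mapsto\delta_x\otimes p$ is continuous. The constraint defining $\Lambda$ is equivalent to $\varphi_1(x)+\varphi_2(y)\leq c(x,y)$ for all $x,y$. So \eqref{D1} is the duality of \cite[Theorem 4.11 and Corollary 4.12]{LMS18} for superlinear entropies.
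\end{example}

\begin{example}[Weak optimal transport]\label{E-weak}
Let $F_i(1)=0$ and $F_i=+\infty$ elsewhere, and let $\mu_i\in\cP(X_i)$. The penalties force $\gamma_i=\mu_i$, and $F_i^\circ(a)=a$. So \eqref{D3} is the weak transport duality of \cite{GRST,BBP}, for costs that are lower semi-continuous in the weak topology.
\end{example}

The last example shows that the superlinearity used in Step 2 cannot simply be dropped on noncompact spaces.

\begin{example}[A duality gap]
Let $X_1=\{0\}\cup\{1/n:n\geq1\}$ and $X_2=\{1,2,\dots\}$. Let $c=0$ on the closed set $\{(1/n,n):n\geq1\}$ and $c=1$ elsewhere, and define $C$ as in Example \ref{E-linear}. Take $F_1$ as in Example \ref{E-weak}, $F_2(s)=|s-1|$, $\mu_1=\delta_0$ and $\mu_2=0$. The plans of finite cost are the measures $\delta_0\otimes p$ with $p\in\cP(X_2)$, and each has total cost $2$. On the other hand, let $(\varphi_1,\varphi_2)\in\Lambda$, with $\Lambda$ as in Remark \ref{R-compact}. Then $\varphi_1(1/n)\leq-\varphi_2(n)<1$ for all $n$, so $\varphi_1(0)\leq1$. Hence the supremum in \eqref{D1} is at most $1$.
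\end{example}

\end{document}
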